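# Regularization by a Fixed Sobolev Bound: Optimality and Limit Distribution of the Newey–Powell Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study series two-stage least squares for nonparametric instrumental regression when the only regularization is a fixed bound on a Sobolev norm. The model is identified, the errors are sub-Gaussian, the true function lies in a strictly smaller ball, and the instruments satisfy an explicit first-stage condition. No source or link condition is imposed. We show that this single estimator is minimax, in probability and up to a constant, under every continuous seminorm loss if and only if the spectrum of the problem is lacunary, a form of severe ill-posedness. The same condition is necessary and sufficient for it to be root-$T$ asymptotically linear for every regular linear functional. When the condition fails, no estimator is minimax under all these losses. Under homoskedasticity and a negligible first stage, we also find the limit behavior of the estimator and of its Kuhn–Tucker multiplier. A geometric spectrum gives an explicit non-Gaussian law along subsequences. A hyperbolic spectrum, with conditions on the eigenfunctions, gives asymptotic normality without bias, on average over evaluation points.

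**Keywords and phrases:** Instrumental Variable, Ill-posed Inverse Problems, Regularization by Compactness, Tikhonov Regularization, Minimax Estimation.

**JEL classification:** C13, C14, C26. **AMS classification:** 62G08, 62G20, 62C20.

## 1 Introduction

Nonparametric instrumental regression seeks a function $\varphi_0$ with $E[Y-\varphi_0(X)\mid Z]=0$. This equation is ill-posed, so estimation requires regularization. Newey and Powell (NP, 2003) and Ai and Chen (AC, 2003) minimize a distance criterion over a Sobolev ball of fixed radius. Hall and Horowitz (2005) and Darolles, Fan, Florens and Renault (2011) use an $L^2$ penalty. Blundell, Chen and Kristensen (2007) use a slowly growing sieve. Penalties and sieves now have a detailed distribution theory. Much less is known when the fixed bound does the regularizing.

Gagliardini and Scaillet (GS, 2006; see also 2012) compare the approaches directly. Their Tikhonov Regularized (TiR) estimator penalizes the Sobolev norm with a weight $\lambda$, and the fixed-bound estimator is a TiR estimator whose $\lambda$ is a random Kuhn–Tucker multiplier. Their Proposition 5 shows that the fixed bound loses in mean integrated squared error when this multiplier does not have the order that is best for the given $\varphi_0$. Three questions remain. Is there a sense in which the multiplier is the right choice? What does it converge to? How is the estimator distributed?

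We answer these questions for the identified linear model with a series first stage, sub-Gaussian errors and a bound that is slack at the truth. The positive results need a condition on the number and quality of the instruments. They need neither a source condition on $\varphi_0$ nor a link condition between the operator and the Sobolev scale.

First, we prove a finite-sample comparison with the minimax error under an arbitrary continuous seminorm (Theorem 1). This covers the $L^2$ and uniform norms, derivatives, point values and all continuous linear functionals, with the same constants. The benchmark estimator may know the operator and may be tailored to the loss.

Second, we characterize when nothing is lost (Theorem 2). Call the spectrum *lacunary* if every interval $[\nu,2\nu]$ contains a bounded number of eigenvalues. The geometric spectrum emphasized by GS is an example. Under the first-stage condition, lacunarity is equivalent to each of the following: (i) the fixed-bound estimator is minimax under all these losses; (ii) it is root-$T$ asymptotically linear for all regular functionals, without debiasing; (iii) some estimator is minimax under all these losses. Thus, whenever one estimator can serve all these purposes, the estimator of NP does.

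Third, under homoskedasticity and a negligible first stage, we derive the limit of the multiplier and the law of the estimator (Theorems 4 and 5). The constraint binds, and sampling noise fills exactly the gap between the bound and the squared norm of $\varphi_0$. Under a geometric spectrum the noise concentrates on a few eigenfunctions and the limit is not Gaussian. Under a hyperbolic spectrum, with conditions on the eigenfunctions, the estimator undersmooths automatically.

Section 2 presents the setting and related work. Sections 3 and 4 contain the results, Section 5 verifies the assumptions in three designs, and Section 6 concludes. All proofs are in the Appendices.

## 2 Minimum distance estimation under a fixed bound

### 2.1 The model

We observe $T$ i.i.d. copies of $(Y,X,Z)$, with $X\in\mathcal X=[0,1]^d$ and
$$Y=\varphi_0(X)+U,\qquad E[U\mid Z]=0.\tag{1}$$
Let $H$ be the Sobolev space of order $r>d/2$ on $\mathcal X$, or a closed infinite-dimensional subspace, with any equivalent Hilbert norm $\|\cdot\|_H$. GS take $d=r=1$. The space $H$ embeds compactly in $C(\mathcal X)$, and $h(x)=\langle e_x,h\rangle_H$ with $\|e_x\|_H\le c_H$. We write $\|\cdot\|$ for the norms of $L^2(\mathcal X)$ and $L^2(F_Z)$.

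Fix the law $F$ of $(X,Z)$ and constants $B_0,\bar\sigma>0$. The model $\mathcal P$ consists of all laws with this marginal that satisfy (1) with
$$\|\varphi_0\|_H^2\le B_0,\qquad E[\exp(U^2/\bar\sigma^2)\mid Z]\le2 .$$
In particular, $E[U^2\mid Z]\le\bar\sigma^2$.

A *loss* is a continuous seminorm $N$ on $H$. Its minimax error is
$$\mu_T(N)=\inf\Big\{u>0:\ \text{some estimator }\tilde\varphi\text{ has }\sup_{P\in\mathcal P}P[N(\tilde\varphi-\varphi_0)>u]\le1/5\Big\}.$$
Estimators take values in $H$. In this definition they may depend on $F$ and $N$.

### 2.2 Ill-posedness and lacunary spectra

Define $A:H\to L^2(F_Z)$ by $(Ah)(z)=E[h(X)\mid Z=z]=\langle a_z,h\rangle_H$, where $a_z=E[e_X\mid Z=z]$. Following GS, we take the adjoint in the Sobolev scalar product. The operator $K=A^*A$ has finite trace.

**Assumption 1 (Identification):** *$A$ is injective.*

Let $(\phi_j)$ be an orthonormal basis of $H$ with $K\phi_j=\nu_j\phi_j$ and $\nu_1\ge\nu_2\ge\dots>0$. The functions $\psi_j=A\phi_j/\sqrt{\nu_j}$ form an orthonormal basis of the closure $\mathcal W$ of the range of $A$. The *regular functionals* are
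$$\ell_w(h)=E[w(Z)h(X)],\qquad w\in\mathcal W.$$
Severini and Tripathi (2012) show that such a representation is necessary for root-$T$ estimation of a linear functional, and they compute the efficiency bound.

**Definition 1:** *The spectrum is lacunary if there is an integer $m$ such that $\nu_{j+m}\le\nu_j/2$ for all $j$.*

Equivalently, the number of eigenvalues in $[\nu,2\nu]$ is bounded over $\nu>0$. The property is preserved when $(\nu_j)$ is replaced by a sequence of the same order. It does not restrict the eigenfunctions.

### 2.3 The fixed-bound estimator

Choose a nonrandom space of instruments of dimension $J=J_T\ge1$ in $L^2(F_Z)$, with orthogonal projector $\Pi_J$. Let $\hat\Pi$ be the $T\times T$ projection matrix on their sample values. With bold letters for sample vectors and $|\cdot|$ for the Euclidean norm, set
$$Q_T(\varphi)=T^{-1}\big|\hat\Pi(\mathbf Y-\varphi(\mathbf X))\big|^2 .$$

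**Definition 2:** *Fix $B>B_0$. The fixed-bound estimator $\check\varphi$ is any measurable minimizer of $Q_T$ subject to $\|\varphi\|_H^2\le B$.*

The first stage is that of NP. As in Proposition 5 of GS, the minimization runs over the whole ball. We write $\check\lambda_T$ for the multiplier and $\hat\varphi_\lambda$ for the TiR estimator, which minimizes $Q_T(\varphi)+\lambda\|\varphi\|_H^2$.

For $\lambda>0$, let $\|h\|_\lambda^2=T(\|Ah\|^2+\lambda\|h\|_H^2)$ and
$$\kappa_1(\lambda)=\sup_{\|h\|_\lambda\le1}\|h\|_\infty^2,\qquad \kappa_2(\lambda)=\sup_{\|h\|_\lambda\le1}\operatorname*{ess\,sup}_z E[h(X)^2\mid Z=z]\le\kappa_1(\lambda).$$
Two nonincreasing functions of $\lambda$ drive the analysis:
$$v_T(\lambda)=\frac1T\sum_j\frac{\nu_j}{(\lambda+\nu_j)^2},\qquad \rho_T(\lambda)^2=J\kappa_1(\lambda)+J^2\kappa_2(\lambda)+\frac{\|(1-\Pi_J)A\|_{HS}^2}{\lambda},$$
where $HS$ denotes the Hilbert–Schmidt norm. The first is the variance term of GS, measured in the Sobolev norm. The second measures the cost of estimating $A$: first-stage variance, many-instrument bias and approximation error.

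**Assumption 2 (First stage):** *$J^2/T\to0$ and $\lim_{L\to\infty}\limsup_{T\to\infty}\rho_T(L/T)=0$.*

The second requirement holds if
$$T\|(1-\Pi_J)A\|_{HS}^2=O(1),\qquad J\sup\{\|h\|_\infty:\|h\|_H\le1,\ \|Ah\|\le T^{-1/2}\}\to0.\tag{2}$$

### 2.4 Links with the literature

#### 2.4.1 Regularization by compactness

The method goes back to Ivanov (1962). With bounded deterministic noise and a known operator, it is optimal up to a factor of two under every seminorm (see Micchelli and Rivlin (1977)). Theorem 2 determines when an analogue survives random noise.

NP prove consistency. AC obtain root-$T$ normality of finite-dimensional parameters under conditions on a Riesz representer. Chen and Pouzo (2012) bound convergence rates, including for large sieves. Chen and Pouzo (2015) obtain normal limits when the sieve dimension regularizes. For direct problems, Nickl (2007) proves plug-in limit theorems for maximum likelihood over a Sobolev ball, and Page and Grünewälder (2019) give rates for norm-constrained regression. We know of no earlier limit law for the multiplier or for the function estimate in the present problem.

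#### 2.4.2 Optimality under one loss and under many

Minimax rates in instrumental regression have been derived loss by loss under link conditions: by Chen and Reiss (2011) for $L^2$, Breunig and Johannes (2016) for linear functionals, and Chen and Christensen (2018) for the uniform norm. Recent work on kernel estimators (Baquet and Van Bever (2026)) and debiased functionals (Bennett et al. (2023)) uses source conditions. With a known operator, Donoho (1994) and Juditsky and Nemirovski (2018) construct near-minimax estimators for a given loss. Our lower bound uses their devices, a modulus of continuity and a Gaussian prior, within the submodel of Chen and Reiss.

In direct problems, Bickel and Ritov (2003) and Cai, Low and Zhao (2007) show that one estimator cannot be optimal for too many purposes. Our converse is in that tradition. The new point is that lacunarity is exactly what removes the obstruction.

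## 3 Optimality of the fixed-bound estimator

### 3.1 A finite-sample bound for every loss

Let $g_j$ denote independent standard normal variables. For a loss $N$, define
$$\omega=\sup\{N(h):\|h\|_H^2+T\|Ah\|^2\le1\},\qquad \gamma=E\,N(\mathcal G),\qquad \mathcal G=\sum_{\nu_j\ge\lambda}\frac{g_j\phi_j}{\sqrt{T\nu_j}} .$$

**Theorem 1:** *For every $\varepsilon>0$ there are $c,C>0$, depending only on $\varepsilon,B,B_0,\bar\sigma,c_H$, with the following property. Suppose that Assumption 1 holds, $\lambda\ge1/T$, and $v_T(\lambda)+\rho_T(\lambda)\le c$. Then, for every loss $N$,*
$$\sup_{P\in\mathcal P}P\Big[N(\check\varphi-\varphi_0)>C\big(\gamma+\sqrt{T\lambda}\,\omega\big)\Big]\le\varepsilon,\qquad \mu_T(N)\ge(\gamma+\omega)/C .$$
*In particular, $N(\check\varphi-\varphi_0)\le C^2\sqrt{T\lambda}\,\mu_T(N)$ with probability at least $1-\varepsilon$.*

**Proof:** See Appendix 2.

The estimator uses neither $N$ nor $\lambda$, so the best admissible $\lambda$ applies. When $T\lambda$ is bounded, the theorem also identifies $\gamma+\omega$ as the minimax rate for an arbitrary loss.

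### 3.2 A necessary and sufficient condition

Call a sequence of estimators $\tilde\varphi$ *universally minimax* if, for every $\varepsilon>0$, there is $C$ such that
$$\limsup_{T\to\infty}\ \sup_N\ \sup_{P\in\mathcal P}P\big[N(\tilde\varphi-\varphi_0)>C\mu_T(N)\big]\le\varepsilon,$$
where $N$ ranges over all losses.

**Theorem 2:** *Under Assumptions 1 and 2, the following are equivalent.*

(a) *The spectrum is lacunary.*

(b) *The fixed-bound estimator is universally minimax.*

(c) *For every $P\in\mathcal P$ and every $w\in\mathcal W$,*
$$\sqrt T\,\ell_w(\check\varphi-\varphi_0)=\frac1{\sqrt T}\sum_{t=1}^Tw(Z_t)U_t+o_p(1).$$

(d) *Some sequence of estimators, possibly depending on $F$, is universally minimax.*

(e) *Some sequence of estimators, possibly depending on $F$, satisfies $\|\tilde\varphi\|_H=O_p(1)$ and $\ell_w(\tilde\varphi-\varphi_0)=O_p(T^{-1/2})$ for every $P\in\mathcal P$ and every $w\in\mathcal W$.*

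*The implications* (d) $\Rightarrow$ (e) $\Rightarrow$ (a) *do not need Assumption 2.*

**Proof:** See Appendix 3.

Statement (c) requires no smoothness of $w$. If $E[U^2\mid Z]=\sigma^2$, the limit variance $\sigma^2\|w\|^2$ is the efficiency bound. Statement (e) is pointwise in $P$ and $w$. Hence, without lacunarity, every estimator confined to a Sobolev ball fails to be root-$T$ consistent for some fixed regular functional at some fixed distribution, whatever its criterion or first stage.

### 3.3 The price under a hyperbolic spectrum

If $\nu_j\asymp j^{-\alpha}$, then $v_T(\lambda)\asymp T^{-1}\lambda^{-1-1/\alpha}$. Provided $\rho_T(T^{-\alpha/(\alpha+1)})\to0$, Theorem 1 applies with $\sqrt{T\lambda}\asymp T^{1/(2\alpha+2)}$. No estimator that respects the bound can improve on this factor.

**Proposition 3:** *Let Assumption 1 hold and $\nu_j\asymp j^{-\alpha}$, $\alpha>1$. There is $c>0$ such that, for all large $T$ and every estimator with $\|\tilde\varphi\|_H^2\le B$, some $w\in\mathcal W\setminus\{0\}$ and $P\in\mathcal P$ satisfy*
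$$P\big[|\ell_w(\tilde\varphi-\varphi_0)|\ge c\,T^{1/(2\alpha+2)}\mu_T(|\ell_w|)\big]\ge1/2 .$$

**Proof:** See Appendix 3.

## 4 Asymptotic distribution of the fixed-bound estimator

### 4.1 The multiplier and the limit law

Fix $P\in\mathcal P$ and let $D=B-\|\varphi_0\|_H^2>0$. The leading stochastic term of the TiR estimator is
$$\mathcal V_T(\lambda)=\sum_j\frac{\sqrt{\nu_j/T}}{\lambda+\nu_j}\,\xi_j\phi_j,\qquad \xi_j=\frac1{\sqrt T}\sum_tU_t\psi_j(Z_t).$$

**Assumption 3:** (i) *$E[U^2\mid Z]=\sigma^2>0$.* (ii) *$\rho_T(\lambda_T)\to0$, where $\lambda_T$ solves $\sigma^2v_T(\lambda_T)=D$.* (iii) *The spectrum is either hyperbolic, $\nu_j\sim C_1j^{-\alpha}$ with $\alpha>1$, or geometric, $\nu_{j+1}/\nu_j\to q\in(0,1)$.*

Let $I_\beta=\int_0^\infty y^{\alpha-\beta}(1+y^\alpha)^{-2}dy$. Define, in the hyperbolic and the geometric case respectively,
$$k_T=\Big(\frac{C_1}{\lambda_T}\Big)^{1/\alpha}\sim\Big(\frac{C_1DT}{\sigma^2I_0}\Big)^{1/(\alpha+1)},\qquad k_T=\max\{j:T\nu_j\ge1\}\sim\frac{\log T}{\log(1/q)} .$$

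**Theorem 4:** *Under Assumptions 1 and 3, with probability tending to one, $\check\varphi$ is unique, $\|\check\varphi\|_H^2=B$ and $\check\lambda_T>0$. Moreover,*
$$\|\check\varphi-\varphi_0-\mathcal V_T(\check\lambda_T)\|_H\xrightarrow{p}0,\qquad \|\check\varphi-\varphi_0\|_H^2\xrightarrow{p}D.$$

(i) *In the hyperbolic case, $\check\lambda_T/\lambda_T\xrightarrow{p}1$.*

(ii) *In the geometric case, take any subsequence along which the bounded sequence $T\nu_{k_T}$ has a limit $b$. Let $\Lambda$ be the unique positive root of*
$$\sum_{i\in\mathbb Z}\frac{\sigma^2bq^i\,g_i^2}{(\Lambda+bq^i)^2}=D .$$
*Then, with $\phi_j=0$ for $j\le0$, we have in $\mathbb R\times\ell^2(\mathbb Z)$*
$$\Big(T\check\lambda_T,\ \big(\langle\check\varphi-\varphi_0,\phi_{k_T+i}\rangle_H\big)_{i}\Big)\xrightarrow{d}\Big(\Lambda,\ \Big(\frac{\sigma\sqrt{bq^i}\,g_i}{\Lambda+bq^i}\Big)_i\Big).$$

**Proof:** See Appendix 4.

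The limiting coordinates in (ii) are nondegenerate and bounded by $\sqrt D$, so they are not Gaussian. The multiplier stays random on the scale $1/T$, which is the scale at which Theorem 1 loses nothing.

### 4.2 Integrated squared error and asymptotic normality

To pass to the $L^2$ norm, we use versions of Assumptions 5 (ii) and B.10 (ii) of GS.

**Assumption 4:** *$\|\phi_j\|^2\sim C_2j^{-\beta}$, with $\beta\le\alpha$ in the hyperbolic case, and $\sum_{j\ne l}\langle\phi_j,\phi_l\rangle^2/(\|\phi_j\|^2\|\phi_l\|^2)<\infty$.*

Necessarily $\beta>1$, because $\sum_j\|\phi_j\|^2=\int\|e_x\|_H^2dx<\infty$. The inequality $\beta\le\alpha$ is automatic if $X$ has a bounded density. Put
$$s_T^2(x)=\frac{\sigma^2}T\sum_j\frac{\nu_j\phi_j(x)^2}{(\lambda_T+\nu_j)^2},$$
and let $\pi_T$ be the probability measure on $\mathcal X$ with density proportional to $s_T^2$. Let $\Phi$ be the standard normal distribution function.

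**Theorem 5:** *Under Assumptions 1, 3 and 4,*
$$k_T^\beta\,\|\check\varphi-\varphi_0\|^2\xrightarrow{p}\begin{cases}C_2D&\text{in the geometric case,}\\ C_2D\,I_\beta/I_0&\text{in the hyperbolic case.}\end{cases}$$
*In the hyperbolic case, also*
$$\int\sup_u\Big|P\Big[\frac{\check\varphi(x)-\varphi_0(x)}{s_T(x)}\le u\Big]-\Phi(u)\Big|\,\pi_T(dx)\to0 .$$

**Proof:** See Appendix 4.

No bias term appears, and $\varphi_0$ enters only through $D$. This reconciles Theorem 2 with the suboptimality found by GS. Under a geometric spectrum, the squared error has order $(\log T)^{-\beta}$ at every $\varphi_0$, however smooth. The fixed bound is optimal in the worst case under every loss, but in $L^2$ it gains nothing from a favorable $\varphi_0$, whereas a tuned penalty can.

## 5 Examples

Take $d=1$ and an integer order $r\ge1$.

*Design 1 (cosine).* $Z$ is uniform on $[0,1]$ and $f(x|z)=1+2\sum_{j\ge1}\tau_j\cos(\pi jx)\cos(\pi jz)$. The norm is $\|h\|_H^2=\sum_{j\ge0}(1+\pi^2j^2)^rh_j^2$, where $h_j$ are the orthonormal cosine coefficients. For $r=1$ this is the norm of GS. The instruments are the first $J$ cosines.

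*Design 2 (exponential family).* $Z$ has a density on $[0,1]$ bounded away from zero, and $f(x|z)\propto f_0(x)e^{x\theta(z)}$. Here $f_0\in C^r[0,1]$ is positive, and $\theta$ is nonconstant and real analytic on a neighborhood of $[0,1]$.

*Design 3 (Gaussian).* $X=\Phi(Z+V)$ with $Z,V$ independent standard normal. This is the simulation design of GS, adapted from NP.

In Designs 2 and 3, $H$ is the full Sobolev space and the instruments are the polynomials of degree less than $J=\lceil(\log T)^{6/5}\rceil$.

**Proposition 6:** *Assumption 1 holds in each of the following cases.*

(i) *In Design 1 with $\tau_j=2^{-j}$ and $J=\lceil\log_2T\rceil$, the spectrum is lacunary and Assumptions 2 and 4 hold. With homoskedastic errors and $r\ge2$, so does Assumption 3.*

(ii) *In Design 1 with $\tau_j=j^{-2}/4$, $J\asymp T^{1.4/(2r+5)}$ and homoskedastic errors, Assumptions 3 and 4 hold with $\alpha=2r+4$.*

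(iii) *In Design 2 the spectrum is lacunary, and Assumption 2 holds if $r\ge2$.*

(iv) *In Design 3, $\nu_j\asymp j^{-r}q^j$, where $q<1$ solves $q+1/q=6r+1$. Thus the spectrum is lacunary. Assumption 2 holds if $r\ge3$.*

**Proof:** See Appendix 5.

For $r=1$, a line fitted to $\log(j^{-1}q^j)$ over $j\le6$ has slope $-2.27$. GS obtain the decay rate $2.254$ numerically from six eigenvalues.

## 6 Concluding remarks

Under our first-stage condition, a fixed Sobolev bound is rate optimal under all losses exactly when any estimator is, namely when the spectrum is lacunary. With a geometric spectrum, the costs are a non-Gaussian limit and no $L^2$ gain from extra smoothness. We have not treated nonlinear moment restrictions, kernel first stages, a true function on the boundary of the ball, or estimation of $s_T(x)$. Assumption 2 is not verified in the Gaussian design with $r\le2$.

## References

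Ai, C. and X. Chen (2003): "Efficient Estimation of Models with Conditional Moment Restrictions Containing Unknown Functions", Econometrica, 71, 1795-1843.

Anderson, T. (1955): "The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities", Proc. Amer. Math. Soc., 6, 170-176.

Baquet, G. and G. Van Bever (2026): "Nonparametric Instrumental Kernel Regression: The Well- and Misspecified Setting Under General Link Conditions", arXiv:2611.21391.

Beckermann, B. and A. Townsend (2017): "On the Singular Values of Matrices with Displacement Structure", SIAM J. Matrix Anal. Appl., 38, 1227-1248.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and M. Uehara (2023): "Source Condition Double Robust Inference on Functionals of Inverse Problems", arXiv:2307.13793.

Bickel, P. and Y. Ritov (2003): "Nonparametric Estimators Which Can Be 'Plugged-In'", Annals of Statistics, 31, 1033-1053.

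Blundell, R., Chen, X. and D. Kristensen (2007): "Semi-Nonparametric IV Estimation of Shape-Invariant Engel Curves", Econometrica, 75, 1613-1669.

Breunig, C. and J. Johannes (2016): "Adaptive Estimation of Functionals in Nonparametric Instrumental Regression", Econometric Theory, 32, 612-654.

Cai, T., Low, M. and L. Zhao (2007): "Trade-offs Between Global and Local Risks in Nonparametric Function Estimation", Bernoulli, 13, 1-19.

Chao, J., Swanson, N., Hausman, J., Newey, W. and T. Woutersen (2012): "Asymptotic Distribution of JIVE in a Heteroskedastic IV Regression with Many Instruments", Econometric Theory, 28, 42-86.

Chen, X. and T. Christensen (2018): "Optimal Sup-Norm Rates and Uniform Inference on Nonlinear Functionals of Nonparametric IV Regression", Quantitative Economics, 9, 39-84.

Chen, X. and D. Pouzo (2012): "Estimation of Nonparametric Conditional Moment Models with Possibly Nonsmooth Generalized Residuals", Econometrica, 80, 277-321.

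Chen, X. and D. Pouzo (2015): "Sieve Wald and QLR Inferences on Semi/Nonparametric Conditional Moment Models", Econometrica, 83, 1013-1079.

Chen, X. and M. Reiss (2011): "On Rate Optimality for Ill-Posed Inverse Problems in Econometrics", Econometric Theory, 27, 497-521.

Darolles, S., Fan, Y., Florens, J.-P. and E. Renault (2011): "Nonparametric Instrumental Regression", Econometrica, 79, 1541-1565.

Donoho, D. (1994): "Statistical Estimation and Optimal Recovery", Annals of Statistics, 22, 238-270.

Gagliardini, P. and O. Scaillet (2006): "Tikhonov Regularization for Functional Minimum Distance Estimators", Working Paper.

Gagliardini, P. and O. Scaillet (2012): "Tikhonov Regularization for Nonparametric Instrumental Variable Estimators", Journal of Econometrics, 167, 61-75.

Hall, P. and J. Horowitz (2005): "Nonparametric Methods for Inference in the Presence of Instrumental Variables", Annals of Statistics, 33, 2904-2929.

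Ivanov, V. (1962): "On Linear Problems Which Are Not Well-Posed", Soviet Math. Doklady, 3, 981-983.

Juditsky, A. and A. Nemirovski (2018): "Near-Optimality of Linear Recovery from Indirect Observations", Mathematical Statistics and Learning, 1, 171-225.

Ledoux, M. and M. Talagrand (1991): *Probability in Banach Spaces*, Springer, Berlin.

Micchelli, C. and T. Rivlin (1977): "A Survey of Optimal Recovery", in *Optimal Estimation in Approximation Theory*, Plenum, New York.

Newey, W. and J. Powell (2003): "Instrumental Variable Estimation of Nonparametric Models", Econometrica, 71, 1565-1578.

Nickl, R. (2007): "Donsker-Type Theorems for Nonparametric Maximum Likelihood Estimators", Probability Theory and Related Fields, 138, 411-449.

Page, S. and S. Grünewälder (2019): "Ivanov-Regularised Least-Squares Estimators over Large RKHSs and Their Interpolation Spaces", Journal of Machine Learning Research, 20.

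Severini, T. and G. Tripathi (2012): "Efficiency Bounds for Estimating Linear Functionals of Nonparametric Regression Models with Endogenous Regressors", Journal of Econometrics, 170, 491-498.

## Appendix 1: Control of the first stage

Constants may change from line to line. In Appendices 1 and 2 they do not depend on $T,J,\lambda,F,N$ or $P$.

Fix $\lambda>0$ and write $\rho=\rho_T(\lambda)$, $\kappa_i=\kappa_i(\lambda)$ and $M=T(\lambda+K)$, so that $\|h\|_\lambda=\|M^{1/2}h\|_H$. Let $x_t=M^{-1/2}e_{X_t}$, $\bar x_t=E[x_t\mid Z_t]$ and $\tilde x_t=x_t-\bar x_t$. Then
$$\|x_t\|_H^2\le\kappa_1,\qquad E[\langle\tilde x_t,h\rangle_H^2\mid Z_t]\le\kappa_2\|h\|_H^2 .\tag{3}$$
Define $S:H\to\mathbb R^T$ by $(Sh)_t=\langle x_t,h\rangle_H$, and define $\bar S,\tilde S$ in the same way. Put
$$\hat\Gamma=S^*\hat\Pi S,\quad \Gamma=E[\bar S^*\bar S]=K(\lambda+K)^{-1},\quad \hat\zeta=S^*\hat\Pi\mathbf U,\quad \zeta=\bar S^*\mathbf U=M^{1/2}\mathcal V_T(\lambda).$$

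**Lemma A.1:** *If $\rho\le1$, the event $\mathcal E=\{\|\bar S\|_{op}\le2,\ \|\hat\Pi\tilde S\|_{op}\le1\}$ has probability at least $1-2\rho^2$, and*
$$E\Big[1_{\mathcal E}\big(\|\hat\Gamma-\Gamma\|_{op}+\|\hat\zeta-\zeta\|_H+\|(\hat\Gamma-\Gamma)\zeta\|_H\big)\Big]\le C\rho .$$

**Proof:** Splitting the contraction $A(\lambda+K)^{-1/2}$ with $\Pi_J$ gives $E\sum_t\|\bar x_t\|_H^2=\operatorname{tr}\Gamma\le J+\rho^2\le2J$. Next,
$$E\|\bar S^*\bar S-\Gamma\|_{HS}^2\le\kappa_1\operatorname{tr}\Gamma\le2\rho^2,\qquad E\|\hat\Pi\tilde S\|_{HS}^2=E\sum_t\hat\Pi_{tt}\|\tilde x_t\|_H^2\le\rho^2,$$
$$E\|(1-\hat\Pi)\bar S\|_{HS}^2\le T\|(1-\Pi_J)AM^{-1/2}\|_{HS}^2\le\rho^2 .$$
The last line holds because sample least squares fits at least as well as the population projection. Markov's inequality gives the bound on $P[\mathcal E]$.

Let $E_0=\bar S^*\hat\Pi\bar S-\Gamma$. These bounds give $E\|E_0\|_{HS}\le3\rho$. We have
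$$\hat\Gamma-\Gamma=E_0+S^*\hat\Pi\tilde S+\tilde S^*\hat\Pi\bar S,\qquad \hat\zeta-\zeta=\tilde S^*\hat\Pi\mathbf U-\bar S^*(1-\hat\Pi)\mathbf U.\tag{4}$$
Since $\|\hat\Pi S\|_{op}\le3$ on $\mathcal E$, the claim for $\|\hat\Gamma-\Gamma\|_{op}$ follows.

For the other terms we separate diagonal and off-diagonal parts, as in the many-instrument literature (Chao et al. (2012)). Given $\mathbf Z$, terms bilinear in $(\tilde x_s,U_t)$, $s\ne t$, are orthogonal unless they share the same unordered pair $\{s,t\}$. The second moment of their sum is therefore at most twice the sum of their second moments.

Let $W$ be a $\mathbf Z$-measurable matrix of rank at most $J$ with $\|W\|_{op}\le4$. Then $\sum W_{st}^2\le16J$ and $\sum|W_{tt}|\le4J$. Consider $\tilde S^*W\mathbf U=\sum W_{st}\tilde x_sU_t$ given $\mathbf Z$. Its off-diagonal part and its centered diagonal part have second moments at most $CJ\kappa_1$. By (3), $\|E[\tilde x_tU_t\mid Z_t]\|_H\le\bar\sigma\sqrt{\kappa_2}$, so its mean has norm at most $CJ\sqrt{\kappa_2}$. Hence
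$$E[\|\tilde S^*W\mathbf U\|_H\mid\mathbf Z]\le C\rho.\tag{5}$$

Similarly, write $\hat\Pi\tilde S\zeta=\sum_{s,t}\hat\Pi_{\cdot s}\langle\tilde x_s,\bar x_t\rangle_HU_t$, where $|\hat\Pi_{\cdot s}|^2=\hat\Pi_{ss}$. The off-diagonal part has second moment at most $2\bar\sigma^2J\kappa_2\operatorname{tr}\Gamma$. The diagonal part has expected norm at most
$$\bar\sigma\sqrt{\kappa_2}\,E\sum_t\hat\Pi_{tt}^{1/2}\|\bar x_t\|_H\le\bar\sigma(\kappa_2J\operatorname{tr}\Gamma)^{1/2}.$$
Thus $E|\hat\Pi\tilde S\zeta|\le C\rho$.

Finally, given $\mathbf Z$, the second moments of $E_0\zeta$ and $\bar S^*(1-\hat\Pi)\mathbf U$ are at most $\bar\sigma^2\|E_0\|_{HS}^2\|\bar S\|_{op}^2$ and $\bar\sigma^2\|(1-\hat\Pi)\bar S\|_{HS}^2$. Insert these bounds in (4), using (5) with $W=\hat\Pi$ and, on $\{\|\bar S\|_{op}\le2\}$, with $W=\hat\Pi\bar S\bar S^*$. ∎

Define the bias $\mathcal B(l)=-l(l+K)^{-1}\varphi_0$ and the remainder $\mathcal R_T(l)=\hat\varphi_l-\varphi_0-\mathcal V_T(l)-\mathcal B(l)$. For $L\ge1$ and $0<l\le L\lambda$,
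$$\|\mathcal B(l)\|_\lambda^2\le L^2\,T\lambda\sum_j\frac{\lambda}{\lambda+\nu_j}\langle\varphi_0,\phi_j\rangle_H^2\le L^2B_0T\lambda .\tag{6}$$

**Lemma A.2:** *Given $\varepsilon,\bar v>0$ and $L\ge1$, there are $c,C>0$ such that, if $\rho\le c$ and $v_T(\lambda)\le\bar v$, then with probability at least $1-\varepsilon$,*
$$\|\hat\Gamma-\Gamma\|_{op}\le\frac1{2L},\qquad \sup_{\lambda/L\le l\le L\lambda}\|\mathcal R_T(l)\|_\lambda\le C\rho\,(1+\sqrt{T\lambda}).$$

**Proof:** Let $G_l=(l+K)(\lambda+K)^{-1}\ge1/L$. The first-order condition for $\hat\varphi_l$ reads
$$(G_l+\hat\Gamma-\Gamma)M^{1/2}(\hat\varphi_l-\varphi_0)=\hat\zeta-TlM^{-1/2}\varphi_0 .$$
Also $G_lM^{1/2}\mathcal V_T(l)=\zeta$ and $G_lM^{1/2}\mathcal B(l)=-TlM^{-1/2}\varphi_0$. Subtracting,
$$(G_l+\hat\Gamma-\Gamma)M^{1/2}\mathcal R_T(l)=\hat\zeta-\zeta-(\hat\Gamma-\Gamma)\big[\zeta+(\lambda-l)(l+K)^{-1}\zeta+M^{1/2}\mathcal B(l)\big].$$
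The middle term in brackets has norm at most $L^2\|\lambda(\lambda+K)^{-1}\zeta\|_H$, and
$$E\|\lambda(\lambda+K)^{-1}\zeta\|_H^2\le\bar\sigma^2\sum_j\frac{\lambda^2\nu_j}{(\lambda+\nu_j)^3}\le\bar\sigma^2T\lambda\bar v .$$
When $\|\hat\Gamma-\Gamma\|_{op}\le1/(2L)$, the inverse of $G_l+\hat\Gamma-\Gamma$ has norm at most $2L$. Lemma A.1, (6) and Markov's inequality finish the proof. ∎

## Appendix 2: Proof of Theorem 1

We use three standard facts about a seminorm $N$ and finite-dimensional random vectors. The constants $c_0,C_0$ are absolute.

* **(F1)** If the $U_t$ are independent and centered with $E\exp(U_t^2/\bar\sigma^2)\le2$, then $EN(\sum U_th_t)\le C_0\bar\sigma EN(\sum g_th_t)$ for fixed vectors $h_t$ (symmetrization and Ledoux and Talagrand (1991), Lemma 4.6).
* **(F2)** If $G_1,G_2$ are centered Gaussian with $\operatorname{Cov}G_1\le\operatorname{Cov}G_2$, then $P[N(G_2+h)\le u]\le P[N(G_1)\le u]$ for all $h,u$ (Anderson (1955)).
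* **(F3)** If $G$ is centered Gaussian and $u<c_0EN(G)$, then $P[N(G)\le u]\le1/2$ (Ledoux and Talagrand (1991), Section 3.1).

### A.2.1 Upper bound

We have $\|\varphi_0+\mathcal B(\lambda)\|_H^2\le B_0$, $E\|\mathcal V_T(\lambda)\|_H^2\le\bar\sigma^2v_T(\lambda)$ and $\|h\|_H\le\|h\|_\lambda/\sqrt{T\lambda}$. Apply Lemma A.2 with $L=1$. For $c$ small, with probability at least $1-\varepsilon/2$, its conclusions hold and
$$\|\hat\varphi_\lambda\|_H^2<B.\tag{7}$$
Then $Q_T(\check\varphi)\le Q_T(\hat\varphi_\lambda)$, so the penalized criterion at $\check\varphi$ exceeds its minimum by at most $\lambda B$. This criterion is quadratic. With $h=M^{1/2}(\check\varphi-\hat\varphi_\lambda)$, the excess equals $T^{-1}\langle h,(1+\hat\Gamma-\Gamma)h\rangle_H$. Hence $\|\check\varphi-\hat\varphi_\lambda\|_\lambda^2\le2BT\lambda$. With (6) and Lemma A.2, we obtain
$$\|\check\varphi-\varphi_0-\mathcal V_T(\lambda)\|_\lambda\le C\sqrt{T\lambda}.\tag{8}$$

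Split $\mathcal V_T(\lambda)=\mathcal V'+\mathcal V''$ according to $\nu_j\ge\lambda$ or $\nu_j<\lambda$. Then
$$E\|\mathcal V''\|_\lambda^2\le\bar\sigma^2\sum_{\nu_j<\lambda}\frac{\nu_j}{\lambda+\nu_j}\le2\bar\sigma^2T\lambda\,v_T(\lambda).$$
Since $\lambda\ge1/T$, we have $N(h)\le\omega\|h\|_\lambda$. Therefore $N(\check\varphi-\varphi_0)\le N(\mathcal V')+C\sqrt{T\lambda}\,\omega$ with probability at least $1-3\varepsilon/4$.

Let $\Psi$ be the sample second-moment matrix of the $\psi_j$ with $\nu_j\ge\lambda$. On the span of the corresponding $\phi_j$ we have $\|h\|_\lambda^2\le2T\|Ah\|^2$. So $\|\bar S\|_{op}\le2$ implies $\Psi\le8I$, and $P[\Psi\le8I]\ge1-2\rho^2$.

The coordinates of $\mathcal V'$ on the vectors $\phi_j/\sqrt{T\nu_j}$ are $\xi_j\nu_j/(\lambda+\nu_j)$. On $\{\Psi\le8I\}$, replacing $U_t$ by $g_t$ makes them conditionally Gaussian with covariance at most $8I$. By (F1) and (F2), $E[N(\mathcal V')\mid\mathbf Z]\le C\gamma$ on that event. Markov's inequality gives the upper bound.

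### A.2.2 Lower bound

Let $\sigma_0=\bar\sigma/4$ and $\delta_0=\min\{\sqrt{B_0},\bar\sigma/(8c_H)\}$. Let $P_\varphi$ be the law under which $Y=(A\varphi)(Z)+\sigma_0g$, with $g$ standard normal and independent of $(X,Z)$. Then (1) holds with $\varphi_0=\varphi$. If $\|\varphi\|_H\le\delta_0$, then $|U|\le\bar\sigma(1+|g|)/4$, which implies $P_\varphi\in\mathcal P$. For $T$ observations, the Kullback–Leibler divergence is
$$KL(P_\varphi,P_{\varphi'})=T\|A(\varphi-\varphi')\|^2/(2\sigma_0^2).\tag{9}$$

Take $h$ with $\|h\|_H^2+T\|Ah\|^2\le1$, and let $\delta=\min(\delta_0,\sigma_0/2)$. By Pinsker's inequality, the sample laws under $\pm\delta h$ are within $1/2$ in total variation. Every test between them errs with probability at least $1/4$ under one of them. Hence $\mu_T(N)\ge\delta N(h)$, and so $\mu_T(N)\ge\delta\omega$.

Now let $\delta=\min(\delta_0/6,\sigma_0)$ and draw $\varphi=\delta\mathcal G$. Since $E\|\mathcal G\|_H^2\le4v_T(\lambda)\le4$, the prior probability of $\|\varphi\|_H>\delta_0$ is at most $1/9$. The posterior of the coefficients $g_j$ is Gaussian with covariance $(I+\delta^2\Psi/\sigma_0^2)^{-1}$, which is at least $I/9$ when $\Psi\le8I$. For $c$ small, that event has probability at least $0.9$.

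Let $u<c_0\delta\gamma/3$. By (F2) and (F3), on that event every estimator has $N(\tilde\varphi-\varphi)>u$ with posterior probability at least $1/2$. Its largest failure probability over $\|\varphi\|_H\le\delta_0$ is thus at least $0.45-1/9>1/5$. Hence $\mu_T(N)\ge c_0\delta\gamma/3$. ∎

## Appendix 3: Proofs of Theorem 2 and Proposition 3

### A.3.1 Sufficiency of lacunarity

**(a) ⇒ (b).** Lacunarity gives
$$T\lambda\,v_T(\lambda)\le\sum_j\min(\nu_j/\lambda,\lambda/\nu_j)\le4m.\tag{10}$$
By Assumption 2, Theorem 1 applies with $\lambda=L/T$ for some $L=L(\varepsilon)$ and all large $T$.

**(a) ⇒ (c).** Let $\Delta=\check\varphi-\varphi_0$ and $d_T(w)=\sqrt T\ell_w(\Delta)-T^{-1/2}\sum w(Z_t)U_t$, which is linear in $w$. We have $\sqrt T|\ell_w(h)|\le\|w\|\|h\|_\lambda$ and $E[T\ell_w(\mathcal V_T(\lambda))^2]\le\bar\sigma^2\|w\|^2$. By (8) with $\lambda=L/T$, for every $\varepsilon$ there is $C$ such that
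$$\limsup_TP[|d_T(w)|>C\|w\|]\le\varepsilon\quad\text{for all }w\in\mathcal W.$$
It therefore suffices to treat $w=A\phi_j$, since these functions span a dense subspace.

The same bound shows that $\langle\Delta,\phi_j\rangle_H=\ell_{A\phi_j}(\Delta)/\nu_j\to0$ in probability for each $j$. Since $\|\Delta\|_H\le2\sqrt B$, the compact embedding gives $\|\Delta\|_\infty=o_p(1)$.

The norm $\|\hat\varphi_l\|_H$ is nonincreasing in $l$, so (7) implies $\check\lambda_T=O_p(1/T)$. The Kuhn–Tucker condition in the direction $\phi_j$ gives
$$\phi_j(\mathbf X)'\hat\Pi(\Delta(\mathbf X)-\mathbf U)=-T\check\lambda_T\langle\check\varphi,\phi_j\rangle_H=O_p(1).$$
Write $\hat\Pi\phi_j(\mathbf X)=w(\mathbf Z)+b_1-b_2$, with $b_1=\hat\Pi(\phi_j(\mathbf X)-w(\mathbf Z))$ and $b_2=(1-\hat\Pi)w(\mathbf Z)$.

We have $E|b_1|^2\le c_H^2J$ and $|\hat\Pi(\Delta(\mathbf X)-\mathbf U)|^2\le TQ_T(\varphi_0)=O_p(J)$. So $b_1$ contributes $O_p(J)=o_p(\sqrt T)$.

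By Assumption 2, $E|b_2|^2\le T\|(1-\Pi_J)A\|_{HS}^2=O(1)$. Since $b_2$ is $\mathbf Z$-measurable, $b_2'\mathbf U=O_p(1)$. Also $|b_2'\Delta(\mathbf X)|\le\sqrt T|b_2|\|\Delta\|_\infty=o_p(\sqrt T)$. Hence
$$T^{-1/2}\sum_tw(Z_t)(\Delta(X_t)-U_t)=o_p(1).$$

The left side equals $d_T(w)+\langle\eta_T,\Delta\rangle_H$, where $\eta_T=T^{-1/2}\sum_t(w(Z_t)e_{X_t}-E[w(Z)e_X])$. The covariance of $\eta_T$ has finite trace and does not depend on $T$. As $\Delta$ is bounded with vanishing coordinates, $\langle\eta_T,\Delta\rangle_H=o_p(1)$. This proves (c).

### A.3.2 Necessity of lacunarity

The implications (b) ⇒ (d) and (c) ⇒ (e) are immediate. For (d) ⇒ (e), the zero estimator gives $\mu_T(\|\cdot\|_H)\le\sqrt{B_0}$. The unbiased estimator $T^{-1}\sum w(Z_t)Y_t$ of $\ell_w(\varphi_0)$ gives
$$\mu_T(|\ell_w|)\le C\|w\|/\sqrt T.\tag{11}$$
It remains to prove (e) ⇒ (a).

**Lemma A.3:** *Let $\delta,R>0$ and $\|\varphi_*\|_H+\delta\le\delta_0$. There is $c>0$ with the following property. Suppose that $n\ge1/c$ eigenvalues lie in $[\nu,2\nu]$ and that $T\nu\le cn$. Then, for every estimator, there are $\varphi$ with $\|\varphi-\varphi_*\|_H=\delta$ and $w\in\mathcal W$ with $0<\|w\|\le\nu^{-1/2}$ such that*
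$$P_\varphi\big[\|\tilde\varphi\|_H\le R,\ |\ell_w(\tilde\varphi-\varphi)|\le\delta/2\big]\le1/2 .$$

**Proof:** Let $u=n^{-1/2}\sum\epsilon_j\phi_j$, with independent random signs over the $n$ indices. Put $\varphi=\varphi_*+\delta u$ and $w=n^{-1/2}\sum\epsilon_j\psi_j/\sqrt{\nu_j}$, so that $\ell_w=\langle u,\cdot\rangle_H$. Let $p$ be the probability of the displayed event, averaged over the signs.

The event implies $\|\tilde\varphi-\varphi_*\|_H\le R+\delta_0$ and $\langle u,\tilde\varphi-\varphi_*\rangle_H\ge\delta/2$. If the data were instead drawn from $P_{\varphi_*}$, independently of the signs, Hoeffding's inequality would bound its probability by
$$p_0=\exp\{-n\delta^2/(8(R+\delta_0)^2)\}.$$
By (9), the divergence between the two joint laws is at most $T\nu\delta^2/\sigma_0^2$. The data-processing inequality gives $p\log(1/p_0)\le T\nu\delta^2/\sigma_0^2+\log2$. Thus $p\le1/2$ for $c$ small, and some choice of signs works. ∎

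Suppose (e) holds. For integers $R$, let $\mathcal F_R$ be the set of pairs $(\varphi,w)$ with $\|\varphi\|_H\le\delta_0$ and $w\in\mathcal W$ such that
$$P_\varphi\big[\|\tilde\varphi\|_H>R\ \text{ or }\ \sqrt T|\ell_w(\tilde\varphi-\varphi)|>R\big]\le1/8\quad\text{for all }T\ge R.$$
For fixed $T$, the sample law is continuous in $\varphi$ in total variation, and the indicator of this event is lower semicontinuous in $(\varphi,w)$. By Fatou's lemma, $\mathcal F_R$ is closed.

These sets cover a complete metric space. By Baire's theorem, one of them contains a product of closed balls of some radius $\delta$ around some $(\varphi_*,w_*)$, with $\|\varphi_*\|_H+\delta\le\delta_0$. Apply its defining property to $w_*$ and to $w_*+\delta w/\|w\|$. For $T\ge R$, $\|\varphi-\varphi_*\|_H\le\delta$ and every $w$, this yields
$$P_\varphi\Big[\|\tilde\varphi\|_H\le R,\ |\ell_w(\tilde\varphi-\varphi)|\le\frac{2R\|w\|}{\delta\sqrt T}\Big]\ge3/4.\tag{12}$$
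If (a) fails, there are intervals $[\nu,2\nu]$ containing an arbitrarily large number $n$ of eigenvalues. Take $T=\lfloor cn/\nu\rfloor$. Then $T\to\infty$ and $T\nu\to\infty$ as $n\to\infty$, so (12) contradicts Lemma A.3. ∎

### A.3.3 Proof of Proposition 3

The eigenvalues $\nu_{k+1},\dots,\nu_{2k}$ lie in a bounded number of dyadic intervals. One of these, $[\nu,2\nu]$ with $\nu\asymp k^{-\alpha}$, contains $n\asymp k$ of them. Take $k=\lceil LT^{1/(\alpha+1)}\rceil$ with $L$ large and fixed, so that $T\nu\le cn$.

Apply Lemma A.3 with $\varphi_*=0$, $\delta=\delta_0$ and $R=\sqrt B$. It gives an error above $\delta_0/2$ with probability at least $1/2$. By (11), $\mu_T(|\ell_w|)\le C(T\nu)^{-1/2}\le CT^{-1/(2\alpha+2)}$. ∎

## Appendix 4: Asymptotic distribution

We use the notation of Appendix 1 with $\lambda=\lambda_T$, and write $k=k_T$.

### A.4.1 Proof of Theorem 4

The function $v_T$ decreases from $\infty$ to $0$, and $v_T(l)\to0$ for fixed $l$. So $\lambda_T$ exists and tends to zero. In the hyperbolic case, a Riemann sum gives
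$$v_T(l)\sim I_0(C_1/l)^{1/\alpha}/(Tl)\qquad(l\to0).\tag{13}$$
This yields the stated form of $k_T$, and $T\lambda_T\asymp k\to\infty$. In the geometric case, $Tl\,v_T(l)$ is bounded above by (10), and below by the term with $\nu_j$ nearest to $l$. Hence $T\lambda_T\asymp1$.

Fix $L\ge1$. The following statements hold uniformly over $l\in[\lambda_T/L,L\lambda_T]$. By Lemma A.2, (6) and dominated convergence,
$$\|\hat\varphi_l-\varphi_0-\mathcal V_T(l)\|_{\lambda_T}^2=o_p(T\lambda_T).\tag{14}$$
In particular, this difference is $o_p(1)$ in $H$. Further, $\|\mathcal V_T(l)\|_H\le L\|\mathcal V_T(\lambda_T)\|_H=O_p(1)$, and each fixed coordinate of $\mathcal V_T(l)$ is $O_p(T^{-1/2})$. Thus $\langle\mathcal V_T(l),\varphi_0\rangle_H=o_p(1)$, and
$$\|\hat\varphi_l\|_H^2-B=\|\mathcal V_T(l)\|_H^2-D+o_p(1).\tag{15}$$
The left side is continuous and nonincreasing in $l$. If it vanishes at $l>0$, strict convexity of the penalized criterion shows that $\hat\varphi_l$ is the unique constrained minimizer, with $\check\lambda_T=l$. It remains to locate this zero.

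*Hyperbolic case.* For a nonrandom bounded operator $\Theta$, the vector $\Theta\zeta$ is a sum of i.i.d. centered terms $y_t=U_t\Theta\bar x_t$, and has covariance $\Sigma=\sigma^2\Theta\Gamma\Theta^*$. Since $\kappa_1\to0$ and $E[U^4\mid Z]$ is bounded,
$$\operatorname{Var}\|\Theta\zeta\|_H^2\le TE\|y_1\|_H^4+2\|\Sigma\|_{HS}^2\le C\|\Theta\|_{op}^2\,E\|\Theta\zeta\|_H^2.\tag{16}$$
For fixed $u>0$, we have $\mathcal V_T(u\lambda_T)=\Theta\zeta$ with $\|\Theta\|_{op}^2=O(1/(T\lambda_T))\to0$. By (13) and (16), $\|\mathcal V_T(u\lambda_T)\|_H^2\to Du^{-1-1/\alpha}$ in probability. Taking $u$ on either side of one in (15) proves (i).

*Geometric case.* For $y>0$, let $z_T(y)\in\ell^2(\mathbb Z)$ have coordinates
$$z_{T,i}(y)=\langle\mathcal V_T(y/T),\phi_{k+i}\rangle_H=\frac{\sqrt{T\nu_{k+i}}\ \xi_{k+i}}{y+T\nu_{k+i}},$$
set to zero when $k+i\le0$. For fixed $i$, $T\nu_{k+i}\to bq^i$. Moreover,
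$$T^{-1}\psi_{k+i}(z)^2\le\kappa_1(1+\lambda_T/\nu_{k+i})\to0$$
uniformly in $z$. By Lyapunov's theorem, any finite set of the $\xi_{k+i}$ converges jointly to the corresponding $\sigma g_i$.

Lacunarity gives $E\sup_{y\ge1/L}z_{T,i}(y)^2\le C_L2^{-|i|/m}$. Therefore $z_T$ converges in law in $C([1/L,L],\ell^2)$ to
$$z(y)=\big(\sigma\sqrt{bq^i}\,g_i/(y+bq^i)\big)_i .$$
Almost surely, $\|z(y)\|_{\ell^2}^2$ is continuous and strictly decreasing from $\infty$ to $0$ on $(0,\infty)$. So $\Lambda$ is well defined, and $P[1/L<\Lambda<L]\to1$ as $L\to\infty$. By (15) and the continuous mapping theorem, $(T\check\lambda_T,z_T(T\check\lambda_T))$ converges in law to $(\Lambda,z(\Lambda))$. With (14), this proves (ii).

Every subsequence has a further subsequence as in (ii). Hence $\log(\check\lambda_T/\lambda_T)=O_p(1)$ in both cases, and (14) and (15) give the remaining claims. ∎

### A.4.2 Proof of Theorem 5

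For $h=\sum h_j\phi_j$, put $\|h\|_*^2=\sum h_j^2\|\phi_j\|^2$. By Assumption 4, the $L^2$ Gram matrix of the normalized eigenfunctions is the identity plus a compact operator. This has two consequences. First, $\|h\|\le C\|h\|_*$. Second, if $k^{\beta/2}\|h_T\|_*=O_p(1)$ and each coordinate of $k^{\beta/2}h_T$ is $o_p(1)$, then
$$\|h_T\|^2=\|h_T\|_*^2+o_p(k^{-\beta}).\tag{17}$$

For $j\le k$, the ratio $\lambda_T/\nu_j$ is at most $C(j/k)^\alpha$ in the hyperbolic case and $C2^{-(k-j)/m}$ in the geometric case. In both cases, $\sup_j\|\phi_j\|^2\lambda_T/(\lambda_T+\nu_j)\le Ck^{-\beta}$. Hence
$$\|h\|_*^2\le Ck^{-\beta}\|h\|_{\lambda_T}^2/(T\lambda_T).\tag{18}$$
By (14), $\|\check\varphi-\varphi_0-\mathcal V_T(\check\lambda_T)\|^2=o_p(k^{-\beta})$. Each coordinate of $\mathcal V_T(\check\lambda_T)$ is $O_p(T^{-1/2})=o_p(k^{-\beta/2})$. In view of (17), it suffices to find the limit of $k^\beta\|\mathcal V_T(\check\lambda_T)\|_*^2$.

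*Geometric case.* This quantity equals $\sum_ik^\beta\|\phi_{k+i}\|^2z_{T,i}(T\check\lambda_T)^2$. The weights tend to $C_2$ for fixed $i$ and are at most $C(1+|i|)^\beta$. The exponential bound on $z_{T,i}$ makes the tails negligible, and $\|z_T(T\check\lambda_T)\|_{\ell^2}^2\to D$ in probability. The limit is $C_2D$.

*Hyperbolic case.* The coordinates of $\mathcal V_T(\check\lambda_T)$ are those of $\mathcal V_T(\lambda_T)$ times factors that are $1+o_p(1)$ uniformly in $j$. Since the $\xi_j$ are uncorrelated, a Riemann sum gives
$$E\|\mathcal V_T(\lambda_T)\|_*^2=\int s_T^2\sim C_2D(I_\beta/I_0)k^{-\beta}.$$
By (18), $k^{\beta/2}\|\mathcal V_T(\lambda_T)\|_*=\|\Theta\zeta\|_H$ with $\|\Theta\|_{op}^2\le C/(T\lambda_T)$. So (16) gives the stated limit.

These bounds also show that $R_T=\check\varphi-\varphi_0-\mathcal V_T(\lambda_T)$ satisfies $\int(R_T/s_T)^2d\pi_T=o_p(1)$. By Fubini's theorem, $\int P[|R_T(x)|>\varepsilon s_T(x)]\,d\pi_T\to0$ for every $\varepsilon>0$.

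Finally, $\mathcal V_T(\lambda_T)(x)=\sum_tU_t\langle M^{-1/2}e_x,\bar x_t\rangle_H$ has variance $s_T^2(x)$. By the Berry–Esseen theorem, its standardized distribution function is uniformly within $C\sqrt{\kappa_1}\|M^{-1/2}e_x\|_H/s_T(x)$ of $\Phi$. The $\pi_T$-integral of the square of this bound is at most
$$\frac{C\kappa_1}{\int s_T^2}\sum_j\frac{\|\phi_j\|^2}{T(\lambda_T+\nu_j)}\le\frac{C\kappa_1k}{T\lambda_T}\to0,$$
where we used $1<\beta\le\alpha$. This proves the last claim. ∎

## Appendix 5: Proof of Proposition 6

### A.5.1 The cosine design

The eigenfunctions are multiples of the cosines. With $\tau_0=1$, we have $\|\phi_{j+1}\|^2=(1+\pi^2j^2)^{-r}$ and $\nu_{j+1}=\tau_j^2\|\phi_{j+1}\|^2$. Assumptions 1 and 4 follow, with $\beta=2r$.

Let $k=\#\{j:\nu_j\ge\lambda\}$. Since $\tau_j$ decreases, $\|\phi_j\|^2\lambda/(\lambda+\nu_j)\le\|\phi_{\max(j,k)}\|^2$. The cosines and $f$ are bounded, so
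$$\rho_T(\lambda)^2\le C\,\frac{Jk^{1-2r}+J^2k^{-2r}}{T\lambda}+\frac1\lambda\sum_{j>J}\nu_j .$$
In case (i), take $\lambda=L/T$. Then $k\sim\frac12\log_2T$ and the last term vanishes. Thus $\limsup\rho_T^2\le C/L$ if $r=1$, and $\rho_T\to0$ for every $L>0$ if $r\ge2$.

In case (ii), take $\lambda=\lambda_T$. Then $T\lambda\asymp k$ and $J\asymp k^{1.4}$. The bound is of order $k^{1.4-2r}+k^{1.8-2r}+k^{1.4-0.4\alpha}\to0$.

### A.5.2 The exponential family

Let $(A_0g)(z)=\int_0^1e^{x\theta(z)}g(x)dx$. The operators $A$ and $A_0$ differ by invertible multiplication operators, so their singular values have the same order.

We use the displacement-rank idea of Beckermann and Townsend (2017). Let $(\mathcal Ig)(x)=\int_0^xg$. Integration by parts gives $A_0g=e^{\theta}(\mathcal Ig)(1)-\theta A_0\mathcal Ig$. Iterating, $A_0-(-\theta)^mA_0\mathcal I^m$ has rank at most $m$. Also $\|\mathcal I^m\|_{H\to H}\le C/(m-r)!$ for $m\ge r$. The singular values therefore satisfy
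$$s_{j+m}(A_0)\le\frac{C\|\theta\|_\infty^m}{(m-r)!}\,s_j(A_0),$$
and a large $m$ gives lacunarity.

Suppose now that $\|h\|_H\le1$ and $\|Ah\|\le1/(2n)!$. Choose $z_0\in(0,1)$ with $\theta'(z_0)\ne0$, and let $g(x)=e^{x\theta(z_0)}f_0(x)h(x)$. The function $u\mapsto\int e^{ux}g(x)dx$ has $L^2$ norm at most $C/(2n)!$ on a fixed small interval around zero. By Taylor's formula, so does its Taylor polynomial of degree $2n$.

The coefficients of a polynomial of degree $2n$ are at most $C^n$ times this norm. Hence $|\int x^ig|\le C^nn!/(2n)!\le C^n/n!$ for $i\le n$. The orthonormal Legendre polynomials of degree at most $n$ have coefficients bounded by $C^n$, so the projection of $g$ on them has norm at most $C^n/n!$. By Jackson's inequality, the residual is $O(n^{-r})$. Thus $\|h\|\le Cn^{-r}$, which also proves injectivity.

The interpolation inequality
$$\|h\|_\infty\le C\|h\|^{1-1/(2r)}\|h\|_H^{1/(2r)}\tag{19}$$
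now bounds the supremum in (2) by $C(\log T/\log\log T)^{1/2-r}$. This is $o(1/J)$ for $r\ge2$. Finally, $z\mapsto a_z$ is an analytic $H$-valued function near $[0,1]$. Polynomial approximation gives $\|(1-\Pi_J)A\|_{HS}^2\le Ce^{-cJ}=o(1/T)$. Hence (2) holds.

### A.5.3 The Gaussian design

Let $p$ be the standard normal density. The closure $H_0$ of $C_c^\infty(0,1)$ has codimension $2r$ in $H$, and $\|h\|_H\asymp\|h^{(r)}\|$ on $H_0$. For $h\in C_c^\infty(0,1)$, set $G(u)=h(\Phi(u))p(u)^{1/2-r}$. Repeated differentiation and the substitution $x=\Phi(u)$ give
$$\|h^{(r)}\|=\big\|(\partial-\tfrac12u)(\partial-\tfrac32u)\cdots(\partial-(r-\tfrac12)u)\,G\big\|_{L^2(\mathbb R)}.$$

Let $\chi_j$ be the Hermite functions and $|G|_n^2=\sum_j(1+j)^n\langle G,\chi_j\rangle^2$. This is equivalent to $\sum_{i+l\le n}\|u^i\partial^lG\|_{L^2(\mathbb R)}^2$, so dilations preserve it up to constants. For $c>0$, the operator $\partial-cu$ is, after a dilation, a multiple of $\chi_j\mapsto\sqrt{j+1}\,\chi_{j+1}$. Hence $|(\partial-cu)G|_n\asymp|G|_{n+1}$, and $\|h\|_H\asymp|G|_r$. By density, $h\mapsto G$ extends to an isomorphism from $H_0$ onto $\{|G|_r<\infty\}$.

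The map $G\mapsto p^{1/2}Ah\in L^2(\mathbb R)$ has a kernel proportional to $\exp\{-\frac34z^2+zu-\frac{2r+1}4u^2\}$. Mehler's formula states that
$$\sum_jt^j\chi_j(z)\chi_j(u)\propto\exp\Big\{-\frac{(1+t^2)(z^2+u^2)-4tzu}{2(1-t^2)}\Big\},\qquad 0<t<1.$$
After dilating $z$ and $u$, the two kernels agree when $t+1/t=\sqrt{6r+3}$. So the singular values of $A$ on $H_0$ have order $j^{-r/2}t^j$. By interlacing, the same holds on $H$. With $q=t^2$, we obtain $\nu_j\asymp j^{-r}q^j$.

To check (2), let $c_j$ be the coefficients of $h\circ\Phi$ in the orthonormal Hermite polynomials of $Z+V$. The correlation of $Z$ and $Z+V$ is $2^{-1/2}$, so $\|Ah\|^2=\sum2^{-j}c_j^2$, and $A$ is injective. Likewise $\|(1-\Pi_J)Ah\|^2\le2^{-J}E[h(X)^2]$. Summing over a basis of $H$ gives $\|(1-\Pi_J)A\|_{HS}^2\le2^{-J}c_H^2=o(1/T)$.

The function $(h\circ\Phi)^{(r)}$ is a sum of terms $h^{(i)}(\Phi)\,p^i$, $1\le i\le r$, times polynomials. It follows that $\sum j^rc_j^2\le C\|h\|_H^2$. Also $\|h\|^2\le\sqrt2\sum c_j^2$. If $\|h\|_H\le1$ and $\|Ah\|^2\le1/T$, splitting this sum at $j=\frac12\log_2T$ gives $\|h\|^2\le C(\log T)^{-r}$. By (19), the supremum in (2) is $O((\log T)^{1/4-r/2})$, which is $o(1/J)$ for $r\ge3$. ∎
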